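\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\fG}{\mathfrak G}
\newcommand{\fI}{\mathfrak I}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fU}{\mathfrak U}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\on}{^{\otimes n}}
\newcommand{\eps}{\epsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

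\title{The blocklength needed for entanglement-assisted coding\\ over compound and arbitrarily varying quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boche, Jan\ss en and Kaltenstadler gave single-letter formulas for the entanglement-assisted classical capacities of compound and arbitrarily varying quantum channels. We determine how long a code must be, in the worst case, to approach these capacities. Let input and output have dimension $d$, fix an error probability in $(0,1/2)$, and allow any amount of entanglement. The largest amount by which the best code of length $n$ for a compound channel falls short of $n$ times the capacity is
\[
\tfrac12\ln\tbinom{n+d^4}{n}+O\big(\min\{n,d^4\}+\sqrt n\,\ln d\big)
\]
nats, uniformly in $n$ and $d$. For small $\delta$, the blocklength which guarantees a rate within $\delta$ of capacity is of exact order $d^4\delta^{-1}\ln(1/\delta)+\delta^{-2}\ln^2d$. For arbitrarily varying channels, blocklength $O(\delta^{-2}\ln^2(d/\delta))$ suffices, and this order is optimal for small $\delta\ge1/d$.
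\end{abstract}

\section{Introduction}

With shared entanglement, the classical capacity of a memoryless quantum channel is its maximal quantum mutual information \cite{BSST}. Boche, Jan\ss en and Kaltenstadler \cite{BJK} showed that a single-letter formula survives when the users know only a set $\fI$ which contains the channel. They treat two models. In the \emph{compound} model, one unknown member of $\fI$ acts in all channel uses. In the \emph{arbitrarily varying} model (AVQC), a jammer picks a member of $\fI$ for each use. In both cases, for every $\delta>0$ there is a blocklength $n_0$ beyond which rates within $\delta$ of capacity can be attained with small error. We ask how small $n_0$ can be made.

For a known channel on a $d$-dimensional system, $n_0$ is polynomial in $1/\delta$ and in the number of qubits, $\log_2d$. The known universal codes for compound channels come with much weaker guarantees, because their analysis involves nets in the set of channels or polynomial prefactors whose degree grows with $d$. One might hope that this is a defect of the proofs. Free entanglement gives the users a perfect reference system and unlimited common randomness, and the receiver has to find only the message, not the channel.

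We show that this hope fails. For all input and output dimensions $d_A,d_B\ge2$ there is a compound channel of capacity at least $1/11$ nat over which $n$ uses carry only $O(1+n^2/(d_Ad_B)^2)$ nats, at any fixed error below one. Its capacity is therefore out of reach until $n$ is comparable to the number of real parameters of a channel.

Our main result gives the worst-case loss for $d_A=d_B=d$ and fixed error below $1/2$. Up to the remainder stated in the abstract, the loss is $\frac n2\ln(d^4/n)$ for $n\le d^4$ and $\frac{d^4}2\ln(n/d^4)$ for $n\ge d^4$. In the second range the lower bound holds for one natural compound channel, the set of all channels whose mutual information at the maximally mixed input is at least $\ln d$.

The AVQC behaves differently. Its codes are obtained in \cite{BJK} from compound codes, so they inherit the length of the latter. We give a direct construction which loses only $O(\sqrt n\ln(nd_Ad_B))$ nats. Hence, for a fixed small gap to the respective capacity, the worst-case blocklength is quadratic in the number of qubits against a jammer, and exponential in it against a fixed unknown channel.

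The lower bounds come from testing a code on a Haar-random channel. The average of its $n$-th tensor power is an explicit function of two Young diagrams, one for the input and one for the environment. The difficulty is that the sender may use any input state, entangled across the block, and may give up mutual information to make the channel easier to learn. For short blocks we control all inputs at once by an operator Jensen inequality. For long blocks we force the input diagram to be nearly flat, and then prove a tail bound for the diagram of the environment which is accurate up to a constant per parameter.

\subsection*{Related work}

The compound capacity was found independently by Berta, Gharibyan and Walter \cite{BGW}. Anshu, Jain and Warsi \cite{AJW} gave one-shot bounds for a set of $s$ channels. Their bounds differ by $O(\log s\log\log s)$, and they show that a loss of order $\log s$ can occur. This does not say what happens for tensor powers of channels of a given dimension. Watanabe, Matsuura and Takagi \cite{WMT} obtained universal entanglement-assisted codes from a test built on Hayashi's universal states \cite{H09}. The prefactors in that method cost $O(d_A^2d_B^2\ln n)$ nats. Our compound test is theirs with different weights, so the upper bound is a refinement of known arguments. The lower bounds are the main contribution. We know of no earlier result showing that a polynomial dependence of $n_0$ on the dimension is necessary for this task.

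Other refinements keep the dimension fixed. They include second-order asymptotics for known quantum channels \cite{DTW,SO} and for classical compound channels \cite{Pol}, and the loss of error exponent caused by universality \cite{WHMC}. For AVQCs, the capacity formula has been extended to quantum jammers \cite{Bel,CYB}. Our AVQC bound is similar in form to the bounds of entropy accumulation \cite{MFSR}, but its proof is elementary.

A cost of $\frac12\ln n$ per parameter is familiar from universal source coding \cite{Ris}. Growing classical alphabets are treated in \cite{OS,SW}, and quantum sources of fixed dimension in \cite{H10,HMWY}. In those problems nobody chooses an input.

We use the encoders of Hsieh, Devetak and Winter \cite{HDW}, as \cite{BJK} does, and the converse method of Matthews and Wehner \cite{MW}. Lemma~\ref{lem:haar} is a form of the Weingarten calculus \cite{CS}. Young diagram estimates with sharp dimension dependence were developed for i.i.d.\ states by O'Donnell and Wright \cite{OW1,OW2}. Lemma~\ref{lem:tail} is an estimate of that kind for states which are not i.i.d., and its proof uses the operator-valued matrix of Perelomov and Popov \cite{PP}.

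\section{Notation and conventions}

All Hilbert spaces are finite dimensional, and logarithms are natural. The input $A$ and the output $B$ have dimensions $d_A,d_B\ge2$, and $D:=d_Ad_B$. The system $R$ is a copy of $A$. We write $\pi$ for a maximally mixed state, $S$ and $H$ for the von Neumann and Shannon entropies, and $S(\cdot\|\cdot)$ for the relative entropy. The Hilbert--Schmidt and operator norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $X^\circ$ is the traceless part of $X$. Spectral projections are written like events, as in $\{X\ge x\}$. Unless stated otherwise, the constants in $O(\cdot)$ and $\asymp$ depend only on the error parameter $\eps$.

The Choi operator of a channel $\cM$ is $J_\cM:=\sum_{i,j}\ket i\bra j\otimes\cM(\ket i\bra j)$. For a state $\rho$ with purification $\psi$, the quantum mutual information is
\[
I(\rho,\cN):=S(\rho)+S(\cN(\rho))-S((\id\otimes\cN)(\psi)).
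\]
It is concave in $\rho$ and lies in $[0,2\ln d_A]$. Every distribution $q$ on $m\ge2$ points satisfies
\begin{equation}\label{eq:varent}
\textstyle\sum_aq_a\ln^2q_a=O(\ln^2m).
\end{equation}

Schur--Weyl duality gives $(\mathbb C^m)\on=\bigoplus_\lambda\cU_\lambda\otimes\cS_\lambda$. Here $\lambda$ runs over the partitions of $n$ with at most $m$ rows, and $\cU_\lambda$, $\cS_\lambda$ are irreducible representations of the unitary and the symmetric group. Let $P_\lambda$ be the projection onto the summand $\lambda$, with $P_\lambda=0$ if $\lambda$ has too many rows. A superscript indicates the system. We set
\[
\pi_\lambda:=P_\lambda/\tr P_\lambda,\qquad\bar\lambda:=\lambda/n,\qquad(x)_\lambda:=\prod_i\prod_{j=1}^{\lambda_i}(x+j-i).
\]
The following facts are standard \cite{FH,HM,OV}.
\begin{itemize}
\item[(R1)] $P_\lambda$ lies in the span of the permutations and in the span of the operators $U\on$. Every operator which commutes with both families is a linear combination of the $P_\lambda$.
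\item[(R2)] With $l_i:=\lambda_i+m-i$ we have $\dim\cU_\lambda=\prod_{i<j}\frac{l_i-l_j}{j-i}\le(n+1)^{m(m-1)/2}$. Moreover $\sum_\lambda(\dim\cU_\lambda)^2=\binom{n+m^2-1}n$ and $\dim\cS_\lambda\le e^{nH(\bar\lambda)}$. There are at most $\min\{(n+1)^m,e^{3\sqrt n}\}$ summands.
\item[(R3)] $\omega\on P_\lambda\le e^{-nH(\bar\lambda)}P_\lambda$ for every state $\omega$.
\item[(R4)] Let $\F_{ij}$ swap the factors $i$ and $j$. The Jucys--Murphy elements $X_j:=\sum_{i<j}\F_{ij}$ commute and satisfy $X_j\ge-\min\{j-1,m-1\}$. If $c(\varsigma)$ is the number of cycles of a permutation $\varsigma$, then
\[
\textstyle\prod_{j=1}^n(x+X_j)=\sum_\varsigma x^{c(\varsigma)}\varsigma=\sum_\lambda(x)_\lambda P_\lambda .
\]
\end{itemize}

\section{Basic definitions and main results}

Let $\fI$ be a nonempty set of channels from $A$ to $B$.

\begin{definition}
An \emph{$(n,L,M)$-code} consists of a pure state $\Psi$ on $K_A\otimes K_B$ with $\dim K_A=L$, channels $\cE_1,\dots,\cE_M$ from $K_A$ to $A^n$, and operators $\Lambda_m\ge0$ on $B^n\otimes K_B$ with $\sum_m\Lambda_m\le\one$. Its \emph{error} on a channel $\cM$ from $A^n$ to $B^n$ is
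\[
1-\frac1M\sum_{m=1}^M\tr\big[\Lambda_m\,(\cM\circ\cE_m\otimes\id)(\Psi)\big].
\]
\end{definition}

Our converse bounds hold for every $L$. Our codes have $\ln L=O(n\ln D)$, so they meet the requirement of bounded entanglement rate in \cite{BJK}. A shared random cyclic shift of the messages turns average error into maximal error (see the proof of \cite[Lemma~4]{BJK}). All results therefore hold for both criteria.

\subsection{Compound memoryless quantum channels}

By \cite[Theorem~1]{BJK}, the compound channel generated by $\fI$ has capacity
\[
C_{EA}(\fI)=\sup_\rho\inf_{\cN\in\fI}I(\rho,\cN).
\]

\begin{definition}\label{def:backoff}
Let $M_{EA}(n,\fI,\eps)$ be the largest $M$ for which some $(n,L,M)$-code has error at most $\eps$ on $\cN\on$ for all $\cN\in\fI$. For given $d_A$, $d_B$ and $\eps$, the \emph{worst-case backoff} and the \emph{required blocklength} are
\begin{align*}
\Delta(n)&:=\sup_\fI\big[nC_{EA}(\fI)-\ln M_{EA}(n,\fI,\eps)\big],\\
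n_0(\delta)&:=\min\{m\ge1:\ \Delta(n)\le n\delta\text{ for all }n\ge m\}.
\end{align*}
\end{definition}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1/2)$ and $d_A=d_B=d$. For all $n\ge1$ and $d\ge2$,
\[
\Big|\Delta(n)-\frac12\ln\binom{n+d^4}n\Big|=O\big(\min\{n,d^4\}+\sqrt n\,\ln d\big).
\]
For $n\ge d^4$, the lower bound on $\Delta(n)$ holds already for the set $\fU_d:=\{\cN:\ I(\pi,\cN)\ge\ln d\}$.
\end{theorem}

The remainder is of smaller order than the main term when $1\ll n\ll d^4$ and when $d^4\ll n\ll d^8$. For $n\ge d^8$ the main term is absorbed by $\sqrt n\ln d$, a loss which already occurs for a known channel (Lemma~\ref{lem:disp}). The next theorem covers all dimensions and all errors.

\begin{theorem}\label{thm:general}
Let $\eps\in(0,1)$ and $d_A,d_B\ge2$.
\begin{enumerate}
\item For all $n$, $\ \Delta(n)\le\frac12\ln\binom{n+D^2}n+O(\sqrt n\ln D)$.
\item For each integer $r\ge2\max\{d_A/d_B,d_B/d_A\}$ there is a set $\fI_r$ such that, for all $n$,
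\[
C_{EA}(\fI_r)\ge\ln\frac Dr-\frac35,\qquad\ln M_{EA}(n,\fI_r,\eps)\le\frac4{1-\eps}\Big(1+\frac{n^2}{r^2}\Big).
\]
\end{enumerate}
\end{theorem}

The choice $r=\lfloor D/2\rfloor$ is always allowed. Since $\ln2-3/5>1/11$, it gives the example announced in the introduction.

\begin{corollary}\label{cor:compound}
\begin{enumerate}
\item For fixed $\eps\in(0,1)$ and $\delta\in(0,1/11)$ we have $n_0(\delta)\asymp d_A^2d_B^2$, with constants depending on $\eps$ and $\delta$.
\item Let $\eps\in(0,1/2)$ and $d_A=d_B=d$. There is $\delta_0(\eps)>0$ such that for all $d\ge2$ and $0<\delta\le\delta_0$,
\[
n_0(\delta)\asymp\frac{d^4}\delta\ln\frac1\delta+\frac{\ln^2d}{\delta^2}.
\]
If $\delta\to0$ with $\delta\ge d^{-3}$, then $n_0(\delta)=(1+o(1))\frac{d^4}{2\delta}\ln\frac1\delta$.
\end{enumerate}
\end{corollary}

\subsection{Arbitrarily varying channels}

By \cite[Theorem~2]{BJK}, the AVQC generated by $\fI$ has capacity $C^{AV}_{EA}(\fI)=C_{EA}(\conv\fI)$. Define $M_{EA}^{AV}$, $\Delta^{AV}$ and $n_0^{AV}$ as in Definition~\ref{def:backoff}, using this capacity and requiring error at most $\eps$ on all products $\cN_1\otimes\dots\otimes\cN_n$ of members of $\fI$.

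\begin{theorem}\label{thm:av}
For $\eps\in(0,1)$, $d_A,d_B\ge2$ and all $n$, we have $\Delta^{AV}(n)=O(\sqrt n\ln(nD))$.
\end{theorem}

\begin{corollary}\label{cor:av}
Let $\eps\in(0,1/2)$ and $d_A=d_B=d$. There are $c,c',\delta_0>0$, depending only on $\eps$, such that
\[
c\,\delta^{-2}\ln^2d\ \le\ n_0^{AV}(\delta)\ \le\ c'\delta^{-2}\ln^2(d/\delta)\qquad(d\ge2,\ 0<\delta\le\delta_0).
\]
\end{corollary}

A code for the AVQC is also a code for the compound channel. This does not contradict Theorem~\ref{thm:main}, because the AVQC capacity can be much smaller. The two capacities agree for convex $\fI$, so the $d^4$ term is caused by non-convexity.

\section{Proofs}

\subsection{Compound memoryless channels}

We begin with the description of a code by an operator, due to Matthews and Wehner \cite{MW}.

\begin{lemma}\label{lem:Q}
For every $(n,L,M)$-code there are an operator $Q$ on $R^nB^n$ and a state $\rho_n$ on $R^n$ such that the error on each channel $\cM$ is $1-\tr(QJ_\cM)$, and
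\begin{equation}\label{eq:Q}
0\le Q\le\rho_n\otimes\one,\qquad\tr_{R^n}Q\le\one/M .
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta_m:=(\cE_m\otimes\id)(\Psi)$. The map $\cT_m(Y):=(\tr_{K_B}[\zeta_m(\one\otimes Y)])^T$ from $K_B$ to $R^n$ is completely positive, and $\tr\cT_m(Y)=\tr(\Psi_{K_B}Y)$ does not depend on $m$. Take $Q:=\frac1M\sum_m(\cT_m\otimes\id_{B^n})(\Lambda_m)$ and $\rho_n:=\frac1M\sum_m\cT_m(\one)$. The error formula follows from $\tr[Z\cM(X)]=\tr[(X^T\otimes Z)J_\cM]$. The bounds follow from $0\le\Lambda_m\le\one$ and $\sum_m\Lambda_m\le\one$.
\end{proof}

Suppose that $\fI$ is invariant under unitary rotations of the input, and that the code has error at most $\eps$ on $\cN\on$ for all $\cN\in\fI$. Average $Q$ and $\rho_n$ over permutations of the uses and over conjugation by $U\on$ on $R^n$. This preserves \eqref{eq:Q} and the inequalities $\tr(QJ_\cN\on)\ge1-\eps$. By (R1) we may therefore assume that, for some distribution $w$,
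\begin{equation}\label{eq:sym}
\rho_n=\sum_\mu w_\mu\pi_\mu,\qquad Q=\sum_\mu Q_\mu,\qquad0\le Q_\mu:=P^R_\mu QP^R_\mu\le w_\mu\,\pi_\mu\otimes\one .
\end{equation}
In particular, $\tr(Q_\mu J_\cM)\le w_\mu$ for every channel $\cM$.

The next lemma turns a test into a code. It serves both channel models.

\begin{lemma}\label{lem:code}
Let $\eps\in(0,1)$, $n\ge1$, and let $\rho_0$ be a state on $A$. There is a state $\rho\ge e^{-2}\one/(nd_A)$ with
\[
nI(\rho,\cN)\ge nI(\rho_0,\cN)-4\ln d_A\quad\text{for all }\cN,
\]
and a purification $\psi$ on $RA$ with both marginals equal to $\rho$, for which the following holds. Let $\fM$ be a set of channels from $A^n$ to $B^n$, and let $0\le T\le\one$ satisfy
\[
\tr[T(\id\otimes\cM)(\psi\on)]\ge1-\eps/4,\qquad\tr[T(\rho\on\otimes\sigma)]\le\beta
\]
for all $\cM\in\fM$ and all states $\sigma$ on $B^n$. Then some code with $L\le d_A^n(D^{2n}+1)$ and $\ln M\ge-\ln\beta-O(\sqrt n\ln D)$ has error at most $\eps$ on every $\cM\in\fM$.
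\end{lemma}

\begin{proof}
Replace each eigenvalue $p$ of $\rho_0$ by the least number $e^{-j/n}\ge\max\{p,1/(nd_A)\}$ with $j$ a nonnegative integer. The new trace lies in $[1,e^{2/n}]$. Normalize to obtain $\rho$. Then $\rho\ge e^{-2/n}\rho_0$, and concavity gives the bound on the mutual information. The state $\rho\on$ has at most $\kappa:=1+n^2\ln(nd_A)$ distinct eigenvalues. Let $\Pi_t$ be its eigenprojections, and let $\psi$ be the purification whose two Schmidt bases are the eigenbasis of $\rho$.

Choose $u_1,\dots,u_M$ independently from the Haar measure on the group of unitaries commuting with $\rho\on$. To send $m$, the sender applies $u_m^T$ (transposed in the Schmidt basis) to her half of $\psi\on$. This has the same effect as $u_m$ on $R^n$. So the receiver holds $u_m\omega u_m^*$, where $\omega:=(\id\otimes\cM)(\psi\on)$. For suitable states $\sigma_t$,
\[
\E\,u_m\omega u_m^*=\sum_t\Pi_t\rho\on\otimes\sigma_t\le\sum_t\rho\on\otimes\sigma_t .
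\]
Decode with the square-root measurement of the operators $u_mTu_m^*$. The Hayashi--Nagaoka inequality \cite{HN} states that $\one-(X+Y)^{-1/2}X(X+Y)^{-1/2}\le2(\one-X)+4Y$ for $0\le X\le\one$ and $Y\ge0$. It bounds the expected error on each $\cM\in\fM$ by $\eps/2+4(M-1)\kappa\beta$. This is at most $\eps$ for $M=\lceil\eps/(8\kappa\beta)\rceil$.

The operator $Q$ of the random code lies in a real vector space of dimension $D^{2n}$. By Carath\'eodory's theorem, $\E Q$ is a convex combination of at most $D^{2n}+1$ realizations. The users select one of these by measuring an additional entangled state in its Schmidt basis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, part 1]
Choose $\rho_0$ with $\inf_{\cN\in\fI}I(\rho_0,\cN)\ge C_{EA}(\fI)-1/n$, and take $\rho,\psi$ from Lemma~\ref{lem:code}. Define
\[
\tau:=\sum_\lambda e^{-nH(\bar\lambda)}P^{RB}_\lambda,\qquad\upsilon:=\sum_\nu\pi^B_\nu .
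\]
By (R2) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:traces}
\tr\upsilon\le e^{3\sqrt n},\qquad\tr\tau\le\sum_\lambda\dim\cU_\lambda\le e^{3\sqrt n/2}\binom{n+D^2}n^{1/2}.
\end{equation}
The operators $\tau$, $\rho\on\otimes\one$ and $\one\otimes\upsilon$ commute, because the last two are permutation invariant. Let $T:=\{\tau\ge e^\gamma\rho\on\otimes\upsilon\}$, with $\gamma$ chosen below.

Fix $\cN\in\fI$, put $\omega:=(\id\otimes\cN)(\psi)$ and $\sigma:=\cN(\rho)$, and measure the three operators in the state $\omega\on$. For a suitable $z=O(\sqrt n\ln D)$, each of the inequalities
\[
\ln\tau\ge-nS(\omega)-z,\qquad\ln\rho\on\le-nS(\rho)+z,\qquad\ln\upsilon\le-nS(\sigma)+z
\]
fails with probability at most $\eps/12$. For the second, use \eqref{eq:varent} and Chebyshev's inequality. For the first, use in addition that $\tau$ commutes with $\omega\on$ and dominates it, by (R3). For the third, note that $\upsilon$ commutes with $\sigma\on$, and that the event $\{\upsilon>x\sigma\on\}$ has probability at most $\tr\upsilon/x$. Hence $\tr(T\omega\on)\ge1-\eps/4$ for $\gamma:=n\inf_{\cN\in\fI}I(\rho,\cN)-3z$.

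By (R1), $\tr_{R^n}[T(\rho\on\otimes\one)]=\sum_\nu\beta_\nu P^B_\nu$ with $\beta_\nu\ge0$. Moreover
\[
\textstyle\sum_\nu\beta_\nu=\tr[T(\rho\on\otimes\upsilon)]\le e^{-\gamma}\tr\tau .
\]
So Lemma~\ref{lem:code} applies with $\beta=e^{-\gamma}\tr\tau$, and \eqref{eq:traces} gives the claim.
\end{proof}

We turn to the lower bounds. Let $E$ have dimension $r\ge2$, with $N:=d_Br\ge d_A$. An isometry $V:A\to BE$ defines the channel $\cN_V:=\tr_EV(\cdot)V^*$.

\begin{lemma}\label{lem:haar}
Let $V$ be Haar distributed, and put $\theta:=(d_B^2-1)/(N^2-1)\le r^{-2}$. Then
\begin{align}
\bar J:=\E\,J_{\cN_V}\on&=\sum_{\mu,\lambda}\frac{(r)_\lambda}{(N)_\mu}\,P^R_\mu P^{RB}_\lambda,\label{eq:Jbar}\\
\E\,V^{*\otimes2}\F^EV^{\otimes2}&=r\theta\,\one+\frac{1-\theta}{d_B}\F^A,\qquad
\E\,V^{*\otimes2}\F^BV^{\otimes2}=\frac{1-\theta}{d_B}\one+r\theta\,\F^A.\label{eq:two}
\end{align}
Moreover, every isometry $V$ satisfies
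\begin{equation}\label{eq:env}
\tr\big[P^{RB}_\lambda(\pi_\mu\otimes\one)J_{\cN_V}\on\big]=\tr\big[P^E_\lambda\,V\on\pi_\mu V^{*\otimes n}\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $v:=\sum_i\ket i\otimes V\ket i$. The operator $\E\,\ket v\bra v\on$ is supported on the symmetric subspace of $(RBE)^n$ and commutes with $U(d_A)\times U(N)$. That subspace is the multiplicity-free sum $\bigoplus_\mu\cU^R_\mu\otimes\cU^{BE}_\mu$. So the operator equals $\sum_\mu c_\mu P^R_\mu\sum_\varsigma\varsigma^{RBE}$ for some numbers $c_\mu$. Its partial trace over $(BE)^n$ is $\one$, so (R4) gives $c_\mu=1/(N)_\mu$. Tracing over $E^n$ only gives \eqref{eq:Jbar}.

The $U(N)$-twirl of $\F^E$ is a combination of $\one$ and $\F^{BE}$, determined by $\tr\F^E=d_B^2r$ and $\tr\F^B=d_Br^2$. Together with $\F^B=\F^E\F^{BE}$, this gives \eqref{eq:two}.

On the symmetric vector $\pi_\mu^Rv\on$, a permutation of $(RB)^n$ acts like its inverse on $E^n$. So $P^{RB}_\lambda$ acts like $P^E_\lambda$. Since $\pi_\mu^T=\pi_\mu$, we obtain \eqref{eq:env}.
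\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, part 2]
Let $\fI_r$ consist of the channels $\cN_V$ with $S(\cN_V(\pi))\ge\ln d_B-3/5$. Their Choi operators have rank at most $r$, so $I(\pi,\cN)\ge\ln(D/r)-3/5$ on $\fI_r$. By Jensen's inequality and \eqref{eq:two},
\[
\E\big[\ln d_B-S(\cN_V(\pi))\big]\le\ln\big(d_B\,\E\tr\cN_V(\pi)^2\big)\le\ln\Big(1+\frac{d_B}{rd_A}\Big)\le\ln\frac32 .
\]
By Markov's inequality, $\cN_V\in\fI_r$ with probability at least $1/4$.

Take a code for $\fI_r$, with $Q$ and $\rho_n$ as in \eqref{eq:sym}. Consider the states $\omega:=(\rho_n\otimes\one)\bar J$ and $\sigma:=\rho_n\otimes\pi\on$. The test $\rho_n^{-1/2}Q\rho_n^{-1/2}$, with inverses taken on the support, accepts $\omega$ with probability $\tr(Q\bar J)\ge(1-\eps)/4$. It accepts $\sigma$ with probability $d_B^{-n}\tr Q\le1/M$. Data processing gives
\begin{equation}\label{eq:fano}
\tfrac{1-\eps}4\ln M\le\ln2+S(\omega\|\sigma).
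\end{equation}

Define the unital completely positive map $\mathcal A(Z):=\E\,V^{*\otimes n}ZV\on$. By \eqref{eq:Jbar}, \eqref{eq:env} and (R4),
\[
S(\omega\|\sigma)=\sum_{j=1}^n\tr\rho_n\Big[\mathcal A\big(\ln(N+d_BX^E_j)\big)-\ln(N+X^A_j)\Big].
\]
The logarithm is operator concave, so $\mathcal A(\ln Z)\le\ln\mathcal A(Z)$. By \eqref{eq:two},
\[
\mathcal A(N+d_BX^E_j)=N+N\theta(j-1)+(1-\theta)X^A_j .
\]
For an eigenvalue $x$ of $X^A_j$, the bound in (R4) and $N\ge2d_A$ yield
\[
\frac{N+N\theta(j-1)+(1-\theta)x}{N+x}=1+\theta\,\frac{N(j-1)-x}{N+x}\le1+\theta\,\frac{(N+1)(j-1)}{N-d_A+1}\le1+\frac{2(j-1)}{r^2}.
\]
Thus $S(\omega\|\sigma)\le n^2/r^2$, and \eqref{eq:fano} finishes the proof.
\end{proof}

For $n\ge d^4$ we need more precise tools, since \eqref{eq:fano} loses a constant fraction of the rate. The next two lemmas are proved in the appendices. The first bounds the numerator in \eqref{eq:Jbar}.

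\begin{lemma}\label{lem:tail}
Let $V:A\to BE$ be an isometry, $r=\dim E\ge2$, $n\ge r^2$ and $\eta\in(0,1)$. Let $h$ be a state on $A^n$ supported on the highest weight vectors of weight $\mu$ with respect to an ordered orthonormal basis $(e_i)$. Put $\rho:=\sum_i\bar\mu_i\ket{e_i}\bra{e_i}$ and $q:=\tr_BV\rho V^*$. If $(P^E_\lambda)_\lambda$ is measured on $V\on hV^{*\otimes n}$, then with probability at least $1-\eta$,
\[
\ln(r)_\lambda\le n\ln n-n-nS(q)+\frac{r^2}2\ln\frac n{r^2}+O\big(r^2+\sqrt n\ln r\big).
\]
The implied constant depends only on $\eta$.
\end{lemma}

The second lemma provides many channels which barely belong to $\fU_d$ and which gain little from a change of input. For $d_A=d_B=d$, write
\[
Y_\cN:=d\,J_\cN,\qquad g_\cN:=\tfrac1d\tr_B(Y_\cN\ln Y_\cN).
\]

\begin{lemma}\label{lem:volume}
There are absolute constants $d_0,c_0$ with the following property. Let $d\ge d_0$ and $d^4\le n\le d^8$, and let
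\[
\fG:=\big\{\cN\in\fU_d:\ \tr(\pi g_\cN)\le\ln d+2/n,\ \ \|g_\cN^\circ\|_2\le3/\sqrt d\,\big\}.
\]
If $V$ is Haar distributed with $r=d^2$, then $\cN_V\in\fG$ with probability at least $e^{-c_0d^4}$.
\end{lemma}

The operator $g_\cN$ controls the entropy of the environment. For $\cN=\cN_V$, any state $\rho$ and $q=\tr_BV\rho V^*$,
\begin{equation}\label{eq:tangent}
S(q)\ge S(\rho)+\ln d-\tr(\rho^Tg_\cN).
\end{equation}
To see this, consider the channel $\cT(X):=Y_\cN^{1/2}(X\otimes\pi)Y_\cN^{1/2}$. The state $\cT(\rho^T)$ has the same nonzero spectrum as $(\rho^T)^{1/2}J_\cN(\rho^T)^{1/2}$, and hence as $q$. Also $\cT(\pi)=Y_\cN/d^2$. So \eqref{eq:tangent} is the inequality $S(\cT(\rho^T)\|\cT(\pi))\le S(\rho^T\|\pi)$.

\begin{proposition}\label{prop:long}
Let $\eps\in(0,1/2)$, $d\ge2$ and $n\ge d^4$. Then $C_{EA}(\fU_d)=\ln d$ and
\[
\ln M_{EA}(n,\fU_d,\eps)\le n\ln d-\frac{d^4}2\ln\frac n{d^4}+O\big(d^4+\sqrt n\ln d\big).
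\]
\end{proposition}

\begin{proof}
Write $k:=d^4$, $\alpha:=n/k\ge1$ and $\eta:=(1-2\eps)/6$. The completely dephasing channel $\mathcal D$ has $I(\rho,\mathcal D)=S(\rho)$. It belongs to $\fU_d$, which gives $C_{EA}(\fU_d)=\ln d$. Take a code for $\fU_d$, with $Q$ as in \eqref{eq:sym}.

\emph{Step 1: the input diagram is nearly flat.} For a basis vector $y$ of $B^n$, the operator $\bra yQ_\mu\ket y$ on $R^n$ is positive, is supported on the range of $P_\mu$, and has trace at most $1/M$. So it is at most $P_\mu/M$. Since $J_{\mathcal D}\on=\sum_y\ket y\bra y\otimes\ket y\bra y$,
\begin{equation}\label{eq:deph}
\tr(Q_\mu J_{\mathcal D}\on)\le\tr P_\mu/M .
\end{equation}
Summing over $\mu$ gives $M\le2d^n$. This proves the proposition for bounded $d$, because $k\ln\alpha\le2d^2\sqrt n$. It also proves it for $n\ge d^8$, because then $k\ln\alpha=k\ln k+k\ln(n/k^2)\le\sqrt n\ln k+2\sqrt n$. We may therefore assume that $d$ is large in terms of $\eps$ and that $n\le d^8$. We may also assume $M\ge d^n\alpha^{-k}$, as the claim holds otherwise.

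Put $x:=(1+\ln\alpha)/\alpha$, and call $\mu$ \emph{flat} if $\ln d-H(\bar\mu)\le x$. By (R2),
\[
\sum_{\mu\text{ not flat}}\tr P_\mu\le(n+1)^{d^2}d^ne^{-nx}\le(n+1)^{d^2}e^{-k}M\le\eta M .
\]
The code succeeds on $\mathcal D\on$ with probability at least $1-\eps$, so \eqref{eq:deph} implies
\begin{equation}\label{eq:weight}
\sum_{\mu\text{ not flat}}w_\mu\le\eps+\eta .
\end{equation}
Fix a flat $\mu$, and let $u$ be the uniform distribution on $d$ points. Relative entropy dominates squared Hellinger distance, so $\sum_i(\sqrt{\bar\mu_i}-d^{-1/2})^2\le x$. Consequently,
\begin{equation}\label{eq:flat}
\#\{i:\ \bar\mu_i<1/(4d)\}\le4xd,\qquad\|\bar\mu-u\|_2\le x+2\sqrt{x/d}.
\end{equation}

\emph{Step 2: the denominator in \eqref{eq:Jbar}.} We take $r=d^2$, so $N=d^3$. With $N':=d^3-d$,
\[
\ln(N)_\mu\ge\sum_i\int_0^{\mu_i}\ln(N'+t)\,dt\ge\sum_i\Big[\mu_i\ln\mu_i-\mu_i+N'\ln\big(1+\mu_i/d^3\big)\Big].
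\]
By \eqref{eq:flat}, at least $(1-4x)d$ rows have $\mu_i/d^3\ge\alpha/4$. Since $x\ln\alpha=O(1)$ and $d^2\ln\alpha=O(k)$,
\begin{equation}\label{eq:denom}
\ln(N)_\mu\ge n\ln n-n-nH(\bar\mu)+k\ln\alpha-O(k).
\end{equation}

\emph{Step 3: the numerator.} Fix $\cN=\cN_V\in\fG$. The state $\pi_\mu$ is the average, over a Haar-random basis $(e_i)$, of the normalized projection $h$ onto the highest weight vectors of weight $\mu$. Let $\rho$ and $q$ be as in Lemma~\ref{lem:tail}. The random variable $\tr(\rho^Tg_\cN)$ has mean $\tr(\pi g_\cN)$. By the two-fold twirl, its variance is $\|g_\cN^\circ\|_2^2\,\|\bar\mu-u\|_2^2/(d^2-1)$. Using \eqref{eq:flat} and $nx\le k(1+4\ln d)$, we see that $n$ times its standard deviation is
\[
O\big(nx\,d^{-3/2}+n\sqrt x\,d^{-2}\big)=O\big(k+\sqrt{n\ln d}\,\big).
\]
By Chebyshev's inequality and \eqref{eq:tangent}, with probability at least $1-\eta$ over the basis,
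\[
-nS(q)\le-nH(\bar\mu)+O(k+\sqrt n\ln d).
\]
Combine this with Lemma~\ref{lem:tail} and \eqref{eq:denom}. If $\lambda$ is measured on the environment of $V\on\pi_\mu V^{*\otimes n}$, then $(r)_\lambda/(N)_\mu\le t$ with probability at least $1-2\eta$. Here $t$ is independent of $\mu$ and $\cN$, and
\begin{equation}\label{eq:t}
\ln t=-\frac k2\ln\alpha+O(k+\sqrt n\ln d).
\end{equation}
Let $\Pi$ be the sum of the projections $P^R_\mu P^{RB}_\lambda$ with $(r)_\lambda/(N)_\mu\le t$, and let $\Pi^\perp:=\one-\Pi$. By \eqref{eq:Jbar} and \eqref{eq:env},
\begin{equation}\label{eq:Pi}
\Pi\bar J\Pi\le t\,\one,\qquad\tr\big[\Pi^\perp(\pi_\mu\otimes\one)J_\cN\on\big]\le2\eta\quad(\mu\text{ flat},\ \cN\in\fG).
\end{equation}

\emph{Step 4: conclusion.} Let $J_\fG$ be the expectation of $J_{\cN_V}\on$ conditioned on $\cN_V\in\fG$. Lemma~\ref{lem:volume} gives $J_\fG\le e^{c_0k}\bar J$. Hence
\[
J_\fG\le2\Pi J_\fG\Pi+2\Pi^\perp J_\fG\Pi^\perp\le2e^{c_0k}t\,\one+2\Pi^\perp J_\fG\Pi^\perp .
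\]
The projection $\Pi$ commutes with $\pi_\mu\otimes\one$. So \eqref{eq:sym} and \eqref{eq:Pi} give $\tr(Q_\mu J_\fG)\le2e^{c_0k}t\tr Q_\mu+4\eta w_\mu$ for flat $\mu$. For the other $\mu$ we use $\tr(Q_\mu J_\fG)\le w_\mu$ and \eqref{eq:weight}. As $\tr Q\le d^n/M$,
\[
1-\eps\le\tr(QJ_\fG)\le\eps+5\eta+2e^{c_0k}t\,d^n/M .
\]
Thus $M\le2e^{c_0k}t\,d^n/\eta$, and \eqref{eq:t} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is part 1 of Theorem~\ref{thm:general}. For $n\ge d^4$ we have $\ln\binom{n+d^4}n\le d^4\ln(2en/d^4)$, so the lower bound follows from Proposition~\ref{prop:long}. For $n\le d^4$, apply part 2 of Theorem~\ref{thm:general} with $r=\lceil2\sqrt n\rceil\le3\sqrt n$. This gives $\Delta(n)\ge\frac n2\ln(d^4/n)-O(n)$, while $\ln\binom{n+d^4}n\le n\ln(2ed^4/n)$.
\end{proof}

For the corollaries we also need the usual dispersion bound, uniformly in $d$.

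\begin{lemma}\label{lem:disp}
Let $\eps\in(0,1/2)$ and $d_A=d_B=d$. There are $c>0$ and $n_1$, depending only on $\eps$, such that both $\Delta(n)$ and $\Delta^{AV}(n)$ are at least $c\sqrt n\ln d$ for $n\ge n_1$.
\end{lemma}

\begin{proof}
Let $\fI$ consist of the single channel $\cN$ which measures in the standard basis and adds noise $\xi$ modulo $d$. Here $\xi$ has distribution $p(0)=(d+1)/(2d)$ and $p(a)=1/(2d)$ for $a\ne0$. Put $\imath:=\sum_{j=1}^n\ln(d\,p(\xi_j))$, which has mean $nI(\pi,\cN)\le nC_{EA}(\fI)$. The operator $J_\cN\on$ is diagonal with entries $d^{-n}e^\imath$. Splitting it at $\imath=\gamma$ and using \eqref{eq:Q} gives
\[
1-\eps\le\Pr(\imath>\gamma)+e^\gamma/M .
\]
The variable $(\imath-\E\imath)/\ln(d+1)$ is a centered binomial variable with parameter in $[1/2,3/4]$. For $\gamma=\E\imath-a\sqrt n\ln(d+1)$, the Berry--Esseen theorem gives $\Pr(\imath>\gamma)\le1/2+O(a+n^{-1/2})$. For small $a>0$ and large $n$ this is at most $1/2+(1-2\eps)/4$. Then $\ln M\le\gamma+O(1)$, which proves the claim.
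\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compound}]
With $\alpha:=n/D^2$, part 1 of Theorem~\ref{thm:general} gives
\begin{equation}\label{eq:mono}
\frac{\Delta(n)}n\le\frac{1+\ln(1+\alpha)}{2\alpha}+O\Big(\frac{\ln D}{\sqrt n}\Big).
\end{equation}
This bound decreases in $n$, and it yields the upper bounds in both statements with $\asymp$.

For the lower bound in part 1, take $r=\lfloor D/2\rfloor$ and $n=\lfloor aD^2\rfloor$ in Theorem~\ref{thm:general}. Then $\Delta(n)\ge n/11-O(1+an)$. This exceeds $n\delta$ if $a$ is small and $D$ is large. For bounded $D$ there is nothing to prove.

In part 2, Lemma~\ref{lem:disp} shows that $n_0(\delta)$ is at least a constant times $\delta^{-2}\ln^2d$. Now let $n:=\lceil d^4\ln(1/\delta)/(8\delta)\rceil$. For small $\delta$, Proposition~\ref{prop:long} gives $\Delta(n)>2n\delta-c_1\sqrt n\ln d$ with $c_1=c_1(\eps)$. So either $\Delta(n)>n\delta$, and then $n_0(\delta)>n$, or $n\le c_1^2\delta^{-2}\ln^2d$. In both cases $n=O(n_0(\delta))$.

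Finally let $\delta\to0$ with $\delta\ge d^{-3}$, and let $n=\lceil a\,d^4\delta^{-1}\ln(1/\delta)\rceil$ for fixed $a>0$. The remainder in Theorem~\ref{thm:main} is then $o(n\delta)$. So $\Delta(n)/n$ and the right-hand side of \eqref{eq:mono} both equal $(1+o(1))\delta/(2a)$. Taking $a$ on either side of $1/2$ proves the last claim.
\end{proof}

\subsection{Arbitrarily varying channels}

For a convex set, the receiver can build his test from the worst member alone. No union over channels is then needed.

\begin{proof}[Proof of Theorem~\ref{thm:av}]
Choose $\rho_0$ within $1/n$ of the supremum defining $C_{EA}(\conv\fI)$, and take $\rho,\psi$ from Lemma~\ref{lem:code}. The receiver first replaces each output by $\pi$ with probability $1/n$. This turns $\cN$ into $\cN':=(1-\frac1n)\cN+\frac1n\pi\tr(\cdot)$. Since the entropy of a mixture exceeds the average entropy by at most the entropy of the weights,
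\[
I(\rho,\cN')\ge(1-\tfrac1n)I(\rho,\cN)-H(\tfrac1n,1-\tfrac1n).
\]
Let $\Omega$ be the closure of $\{(\id\otimes\cN')(\psi):\cN\in\conv\fI\}$. This set is compact and convex, and its members are at least $e^{-2}\one/(n^2D)$. Let $\omega_*$ minimize the mutual information on $\Omega$. Call the minimum $C'$, and let $\sigma_*$ be the marginal of $\omega_*$ on $B$. Then $nC'\ge nC^{AV}_{EA}(\fI)-O(\ln(nD))$.

All members of $\Omega$ have marginal $\rho$ on $R$. Differentiating the mutual information along the segment from $\omega_*$ to $\omega\in\Omega$ therefore gives
\begin{equation}\label{eq:first}
\tr(\omega\ln\omega_*)-\tr(\omega_B\ln\sigma_*)\ge C'-S(\rho).
\end{equation}
Consider a state $\omega_1\otimes\dots\otimes\omega_n$ with all $\omega_j\in\Omega$. Let $a$ and $b$ be the means of $\ln\omega_*\on$ and $\ln\sigma_*\on$ in this state. By \eqref{eq:first}, $a\ge b+n(C'-S(\rho))$. The mean of $\ln\rho\on$ is $-nS(\rho)$. Each of these three observables is a sum of $n$ independent terms of size $O(\ln(nD))$. Fix a small $\eta=\eta(\eps)$. For a suitable $z=O(\sqrt n\ln(nD))$, each observable is within $z$ of its mean with probability at least $1-\eta$.

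The receiver does not know $b$, so he locates it in a window of width $w:=2z/\eta$. For real $x$ define
\begin{gather*}
W_x:=\{x\le\ln\sigma_*\on<x+w\},\qquad\Pi_x:=\{\ln\rho\on\le-nS(\rho)+z\}\otimes W_x,\\
G_x:=\{\ln\omega_*\on\ge x+n(C'-S(\rho))-z\},\qquad T:=\frac1w\int\Pi_xG_x\Pi_x\,dx .
\end{gather*}
Since $\int W_x\,dx=w\one$, we have $0\le T\le\one$.

For $x\in(b+z-w,\,b-z]$, the projections $\Pi_x$ and $G_x$ accept our product state with probabilities at least $1-2\eta$ and $1-\eta$. For a purifying vector $\phi$ this gives
\[
\|G_x\Pi_x\phi\|\ge\|G_x\phi\|-\|(\one-\Pi_x)\phi\|\ge\sqrt{1-\eta}-\sqrt{2\eta}.
\]
So $T$ accepts with probability at least $(1-\eta)(\sqrt{1-\eta}-\sqrt{2\eta})^2$, which is at least $1-\eps/4$ for small $\eta$.

For any state $\sigma$ on $B^n$, the definitions of $G_x$ and $\Pi_x$ give
\[
\tr[\Pi_xG_x\Pi_x(\rho\on\otimes\sigma)]\le e^{-nC'+2z-x}\tr(\sigma_*\on W_x\sigma W_x)\le e^{-nC'+2z+w}\tr(W_x\sigma).
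\]
After integration over $x$, Lemma~\ref{lem:code} applies to the products $\cN_1'\otimes\dots\otimes\cN_n'$ with $\beta=e^{-nC'+2z+w}$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:av}]
The bound of Theorem~\ref{thm:av} is at most $n\delta$ once $n\ge c'\delta^{-2}\ln^2(d/\delta)$, for a large enough $c'$. The lower bound follows from Lemma~\ref{lem:disp}.
\end{proof}

\section{Conclusion}

The two capacity formulas of \cite{BJK} look alike, but in the worst case they take effect at very different blocklengths. At fixed error below $1/2$ and a fixed small gap to capacity, an AVQC on $d$-dimensional systems needs order $\ln^2d$ uses. A compound channel may need order $d^4$ uses, however much entanglement is available.

Several points remain open. For $n$ proportional to $d^4$, Theorem~\ref{thm:main} does not give the limit of $\Delta(n)/n$. We have obtained sharp leading constants only for $d_A=d_B$. Proposition~\ref{prop:long} uses $\eps<1/2$, because for larger errors a code could serve the dephasing channel and the set $\fG$ with different messages. This is the mechanism behind the failure of the strong converse in \cite{BJK}, and we do not know whether the restriction is necessary. Finally, we have not decided whether the factor $\ln(nD)$ in Theorem~\ref{thm:av} can be replaced by $\ln D$.

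\appendix

\section{The Young diagram of the environment}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For an operator $Y$ on $BE$, let $\hat Y$ be the sum of its copies on the $n$ factors. Expectations $\langle\cdot\rangle$ refer to the state $V\on hV^{*\otimes n}$. Put $f(x):=x\ln x$ and $s:=r(r-1)/2$. We shall use
\begin{equation}\label{eq:int}
f(x)=\int_0^\infty\Big(\frac x{1+t}-1+\frac t{x+t}\Big)dt\qquad(x\ge0).
\end{equation}

\emph{Step 1: second moments.} Extend $(Ve_i)$ to an ordered orthonormal basis of $BE$, with matrix units $e_{ij}$. Our state is a mixture of unit highest weight vectors $v$ for this basis, of weight $\mu$ padded with zeros. The raising operators annihilate $v$, so
\[
\hat Yv=\Big(\sum_i\mu_iY_{ii}\Big)v+\sum_{i<j}Y_{ji}\,\hat e_{ji}v .
\]
The vectors on the right have distinct weights and are therefore orthogonal. Also $\|\hat e_{ji}v\|^2=\langle v,[\hat e_{ij},\hat e_{ji}]v\rangle=\mu_i-\mu_j\le\mu_i$. With $\rho':=V\rho V^*$, we get for every number $y$
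\begin{equation}\label{eq:moment}
\langle\hat Y\rangle=n\tr(\rho'Y),\qquad\langle(\hat Y-y)^*(\hat Y-y)\rangle\le|n\tr(\rho'Y)-y|^2+n\tr(\rho'Y^*Y).
\end{equation}

\emph{Step 2: an observable which bounds $\ln(r)_\lambda$.} Let $(\ket a)$ be an eigenbasis of $q$, with eigenvalues $q_a$. Let $E_{ab}$ be the sum of the copies of $\ket a\bra b$ on the factors of $E^n$. On $\mathbb C^r\otimes E^n$ define
\[
Z:=\sum_{a,b}\ket a\bra b\otimes E_{ab}.
\]
This is a sum of multiples of projections onto maximally entangled vectors, so $Z\ge0$. Let $F:=\tr_0f(Z)$, where $\tr_0$ is the partial trace over $\mathbb C^r$. By (R1), $F=\sum_\lambda F_\lambda P^E_\lambda$.

We compute $F_\lambda$ as in \cite{PP}. Regard $\mathbb C^r$ as the dual representation of $U(r)$. Then $\mathbb C^r\otimes\cU_\lambda$ is the sum of the irreducible representations with highest weights $\lambda^{(i)}$, where $\lambda^{(i)}$ is obtained by lowering $\lambda_i$ by one and non-dominant weights are omitted. The quadratic Casimir operator has the value $c_2(\lambda)=\sum_j\lambda_j(\lambda_j+r+1-2j)$ on $\cU_\lambda$, and it equals $r+c_2(\lambda)-2Z$ on $\mathbb C^r\otimes\cU_\lambda$. So $Z$ has the eigenvalue $l_i=\lambda_i+r-i$ on the $i$-th summand. The dimension formula in (R2) gives
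\[
F_\lambda=\sum_im_if(l_i),\qquad m_i:=\prod_{j\ne i}\frac{l_i-l_j-1}{l_i-l_j},
\]
where $m_i=0$ for the omitted weights. Comparing residues shows that
\begin{equation}\label{eq:pf}
1+\sum_i\frac{m_i}{l_i+t}=\prod_i\Big(1+\frac1{l_i+t}\Big).
\end{equation}
Consider the linear functional
\[
\mathcal L(\varphi):=\sum_im_i\varphi(l_i)-\sum_i\varphi(l_i)+\sum_{i<j}\frac{\varphi(l_i)-\varphi(l_j)}{l_i-l_j}.
\]
For $\varphi(x)=1/(x+t)$ with $t>0$, it equals the sum of the terms of degree at least three in the expanded product \eqref{eq:pf}. This sum is nonnegative, and it is $O(t^{-3})$ as $t\to\infty$. The latter fact shows that $\mathcal L$ vanishes on affine functions. By \eqref{eq:int}, $\mathcal L(f)\ge0$.

For $i<j$ the divided difference of $f$ is at most $1+\ln l_i$. Since $\sum_il_i=n+s$, Jensen's inequality gives
\[
\sum_if(l_i)\le F_\lambda+s+\sum_{i<r}(r-i)\ln l_i\le F_\lambda+s+s\ln\frac{2(n+s)}r .
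\]
Now $(r)_\lambda=\prod_il_i!/(r-i)!$. We use $f(l)-l\le\ln l!\le f(l)-l+1+\ln(l+1)$, and $\sum_if(r-i)\ge s\ln\frac{r-1}2$ by convexity. This yields
\begin{align}
\ln(r)_\lambda&\le F_\lambda-n+s+s\ln\frac{2(n+s)}s+r\big(1+\ln(n+r)\big)\notag\\
&\le F_\lambda-n+\frac{r^2}2\ln\frac n{r^2}+O(r^2+\sqrt n).\label{eq:stirling}
\end{align}
In the last step we used $n\ge r^2$ and $r\ln n\le2\sqrt n+2r^2$.

\emph{Step 3: the upper tail of $F$.} Put $y_a:=nq_a+1$ and $y:=\sum_ay_a\ket a\bra a\otimes\one$. Let $Z_0:=Z-y$ and $\Gamma:=(y+t)^{-1}$. The resolvent identity and $Z\ge0$ give
\[
(Z+t)^{-1}=\Gamma-\Gamma Z_0\Gamma+\Gamma Z_0(Z+t)^{-1}Z_0\Gamma\le\Gamma-\Gamma Z_0\Gamma+t^{-1}\Gamma Z_0^2\Gamma .
\]
Insert this into \eqref{eq:int}, take $\tr_0$, and integrate. Since $\sum_a(E_{aa}-y_a)=-r$, the result is
\[
F\le\sum_a\big[f(y_a)+(1+\ln y_a)(E_{aa}-y_a)\big]+K=G-r+K,
\]
where
\[
G:=\sum_aE_{aa}\ln y_a,\qquad K:=\sum_{a,b}\frac{(E_{ba}-\delta_{ab}y_a)^*(E_{ba}-\delta_{ab}y_a)}{y_a}\ge0 .
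\]
The operators $G$ and $K$ are permutation invariant, so they commute with $F$. They commute with each other, because $K$ preserves weights. So the three can be measured jointly.

By \eqref{eq:moment}, each term of $K$ has expectation at most one. Hence $K\le2r^2/\eta$ with probability at least $1-\eta/2$. Next, $G=n\ln n+\hat Y$ with $Y=\one_B\otimes\ln(q+1/n)$. By \eqref{eq:moment} and \eqref{eq:varent}, $G$ has mean at most $n\ln n-nS(q)+r$ and variance $O(n\ln^2r)$. Chebyshev's inequality now shows that, with probability at least $1-\eta$,
\[
F_\lambda\le n\ln n-nS(q)+O(r^2+\sqrt n\ln r).
\]
Together with \eqref{eq:stirling}, this proves the lemma.
\end{proof}

\section{A volume estimate}

In this appendix $D=d^2$, and all constants are absolute. We use three known facts.
\begin{itemize}
\item[(V1)] For Haar distributed $V$ with $r=d_Ad_B$, the Choi operator of $\cN_V$ is uniformly distributed on the convex set of all Choi operators of channels \cite[Proposition~3]{KNPPZ}.
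\item[(V2)] A Hermitian $D\times D$ matrix with density proportional to $\exp(-\|X\|_2^2/(2v))$ has $\E\|X\|_\infty=O(\sqrt{vD})$ \cite[Chapter~6]{AS}.
\item[(V3)] Under a Gaussian measure with covariance $v\one$, conditioned on a convex body, an $\ell$-Lipschitz function has variance at most $v\ell^2$ \cite{BL}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Represent a channel by the point $Y_\cN-\one$ of the Euclidean space $W_0:=\{X=X^*:\tr_BX=0\}$, which has dimension $k_0=D^2-D$. By (V1), we have to compare the volume of the closed set $\fG$ with the volume of the set of all channels.

\emph{Step 1: all channels.} The state $Y_{\cN_V}/D$ has the same purity as $\tr_BV\pi V^*$. By \eqref{eq:two}, the expected purity is at most $2/D$, so $\E\|Y_{\cN_V}-\one\|_2^2\le D$. Hence half of the total volume lies in a ball of radius $\sqrt{2D}$. A ball of radius $\varrho$ in dimension $m$ has volume at most $(18\varrho^2/m)^{m/2}$. So the total volume is at most $2(72/D)^{k_0/2}$.

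\emph{Step 2: many perturbations with small partial traces.} Let $\Phi$ be the projection onto $d^{-1/2}\sum_i\ket{ii}$, and let
\[
W:=\{X\in W_0:\ \tr_RX=0,\ X\Phi=0\}.
\]
Its codimension in $W_0$ is at most $3D$. Take the centered Gaussian measure on $W$ with covariance $v\one$, where $v=c/D$ for a small constant $c\le1$. It is the orthogonal projection of the measure in (V2), so $\E\|X\|_\infty=O(\sqrt c)$ by Jensen's inequality. Choose $c$ so that the convex set $\mathcal O:=\{X\in W:\|X\|_\infty\le1/6\}$ has measure at least $1/2$. Condition on $\mathcal O$. The resulting density is at most $2v^{-k_0/2}$.

The conditioned measure is invariant under conjugation by $\bar U\otimes U$. Therefore $h_j(X):=(\tr_BX^j)^\circ/d$ has mean zero. Each of its $D-1$ coordinates in an orthonormal Hermitian basis is $j6^{1-j}d^{-1/2}$-Lipschitz on $\mathcal O$. By (V3), $\E\|h_j(X)\|_2\le j6^{1-j}d^{-1/2}$. Hence
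\[
\Sigma(X):=\sum_{j\ge2}\frac{3^{j-1}}{j(j-1)}\|h_j(X)\|_2
\]
has expectation at most $d^{-1/2}$. By Markov's inequality, the set $\mathcal O':=\{X\in\mathcal O:\Sigma(X)\le2d^{-1/2}\}$ has probability at least $1/2$. Its volume in $W$ is thus at least $v^{k_0/2}/4$.

\emph{Step 3: tuning the mutual information.} For $X\in\mathcal O'$ and $b\in[1/3,2/3]$, put
\[
Y:=b\one+(1-b)D\,\Phi+X .
\]
Both partial traces of $Y$ equal $d\one$. One eigenvalue is $b+(1-b)D$, and the others lie in $[1/6,5/6]$. So $Y=Y_\cN$ for a unital channel $\cN$, and
\[
\tr(\pi g_\cN)=\tr(Y\ln Y)/D=2(1-b)\ln d+O(1).
\]
For large $d$, the intermediate value theorem gives a $b$ with $\tr(\pi g_\cN)=\ln d+1/n$. Fix this $b$. Since $X\Phi=0$, the operator $Y\ln Y$ is a linear combination of $\one$, $\Phi$ and $X$, plus the series
\[
\sum_{j\ge2}\frac{(-1)^jX^j}{j(j-1)b^{j-1}} .
\]
The operators $\one$, $\Phi$ and $X$ do not contribute to $g_\cN^\circ$. Thus $\|g^\circ_\cN\|_2\le\Sigma(X)\le2d^{-1/2}$.

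\emph{Step 4: thickening.} Let $W'$ be the orthogonal complement of $W$ in $W_0$. Add to $Y$ any $X'\in W'$ with $\|X'\|_2\le n^{-2}$. The sum describes a channel $\cN'$ and has spectrum in $[1/7,D+1]$. On this interval $x\ln x$ is $O(\ln d)$-Lipschitz, and the same constant is valid for Hermitian matrices in Hilbert--Schmidt norm. Therefore $\|g_{\cN'}-g_\cN\|_2=O(n^{-2}\ln d)$. Also $\ln d-S(\cN'(\pi))\le d\|\cN'(\pi)-\pi\|_2^2\le n^{-4}$. For large $d$ both quantities are at most $1/(2n)$. Since
\[
I(\pi,\cN')=\tr(\pi g_{\cN'})-\big(\ln d-S(\cN'(\pi))\big),
\]
we conclude that $\cN'\in\fG$.

Note that $Y-\one-X=(1-b)(D\Phi-\one)$ lies in $W'$. So for each $X\in\mathcal O'$, the fibre of $\fG$ over $X$ contains a ball of radius $n^{-2}$ in $W'$. As $\dim W'\le3D$ and $n\le d^8$, this ball has volume at least $e^{-O(D\ln d)}$. By Fubini's theorem and Step 1, the probability of $\fG$ is at least
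\[
\tfrac18\,(c/72)^{k_0/2}\,e^{-O(D\ln d)}\ge e^{-c_0d^4}.\qedhere
\]
\end{proof}

\end{document}
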